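# SOME LIMITS ON THE SILHOUETTES OF A SPLIT CLUSTER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A clustering algorithm will divide even a homogeneous population. We ask how good the resulting silhouettes can look when the population is log-concave, in any dimension. For every norm, two clusters of equal size have an overall average silhouette width below 0.70, the customary threshold for a strong structure, whereas more than 0.62 is possible. Again for every norm, we find the exact maximum of the silhouette of one object, given the relative size of its cluster. For Euclidean and Manhattan distances, a sharp inequality restricts the centres of gravity of the clusters in the separation/tightness plot.

## 1° Introduction

A graph of a clustering is only convincing if a population without clusters could not have produced it. For the silhouettes of Rousseeuw [1] this is usually judged from experience, a well-known rule of thumb [2] being that an overall average width above 0.70 points to a strong structure.

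Trauwaert, Rousseeuw and Kaufman [3] plot the separation $b$ of each object against its tightness $a$. They derive a triangular feasibility region for their fuzzy plot, but leave the whole quadrant to the hard one. They also cut a "natural" cluster in two, find widths of 0.50 and 0.63, and read the movement of the points towards the diagonal as a warning. This suggests a question: does the hard plot also have a feasibility region, when all its clusters are pieces of a single natural cluster?

We follow Tibshirani, Walther and Hastie [4] in taking a natural cluster to be a log-concave distribution. Their result is the closest to ours: on the line, the uniform distribution minimizes the ratio of the optimal $k$-means error to the variance. It concerns squared distances and gives no limit for silhouettes. These have been calibrated by simulation from a fitted model [5], and bounded for a given dissimilarity matrix [6]. Mean distances within groups are compared with the total in [7], and the distance between the means of two parts of a log-concave distribution is bounded in [8]. Small-ball inequalities [9] imply some limit below 1 for the silhouettes in a cluster of given size, but not its exact value.

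This note gives three limits, none of which depends on the dimension or on the algorithm. They apply to the overall width of two equal clusters (Section 3), to single objects (Section 4) and, for a class of norms including the Euclidean one, to centres of gravity (Section 5). Samples are considered in Section 6, and the remaining questions in Section 7.

## 2° Recalling silhouettes and natural clusters

For a population, the definitions are as follows:

- let $\mu$ be a probability distribution on a finite-dimensional normed space, with dissimilarities $\|x-y\|$. It is a *natural cluster* if it has a log-concave density on an affine subspace of positive dimension;

- let $k\ge2$ clusters be given by measurable memberships $u_C\ge0$ with sum 1 and sizes $p_C=\int u_C\,d\mu>0$. For a hard partition they are indicator functions;

- let $d(x,C)=p_C^{-1}\int\|x-y\|\,u_C(y)\,d\mu(y)$. This function is 1-Lipschitz, and for a natural cluster it attains a positive minimum;

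- let $a=d(x,A)$ and $b=\min_{C\ne A}d(x,C)$, for $x$ regarded as a member of $A$.

The silhouette and the overall average width are then

$$s_A(x)=g(a,b)=\frac{b-a}{\max(a,b)},\qquad S=\sum_C\int u_C\,s_C\,d\mu .$$

Memberships only serve as weights here, so $a$ and $b$ are the coordinates of the hard plot of [3].

Log-concave distributions, point masses included, have finite moments. They remain log-concave under linear maps, conditioning on convex sets and weak limits [10]. Two facts from [11] will be used for a log-concave density on the line, with quantile function $Q$ and $q=Q'$:

(i) $1/q$ is concave on $(0,1)$. Hence $q$ is convex and $(1-z)q(z)$ is nonincreasing.

(ii) Among sets of mass at least $z$, the mass of the $r$-neighbourhood is smallest for one of the two half-lines of mass $z$.

We also need a form of the localization lemma of Lovász and Simonovits [12]. The proof follows the extreme point argument of Fradelizi and Guédon [13].

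**Lemma.** *Let $0<p<1$, and let $f_0,f_1$ be continuous with at most linear growth. Suppose that*

$$\int[u f_1+(1-u)f_0]\,d\nu\le0\quad\text{whenever }0\le u\le1,\ \int u\,d\nu=p \tag{1}$$

*for every log-concave $\nu$ carried by a segment. Then (1) holds for every log-concave $\nu$.*

*Proof.* Suppose (1) fails. Condition on a large closed ball, approximate $u$ by a continuous function, and mix it with the constant 0 or 1 to restore the size $p$. The integral stays positive.

Fix this $u$. The log-concave $\nu$ on the ball with $\int u\,d\nu=p$ form a weakly compact set. Among those maximizing the integral, choose one of least total variance.

If its support has dimension at least 2, turn a half-space of its affine hull through half a revolution about the mean. The integral of $u-p$ over the half-space varies continuously and changes sign, so it vanishes in some position. The two conditional distributions are then admissible, hence both maximizing. Their means differ, so one of them has smaller variance. Therefore $\nu$ is carried by a segment, contrary to the assumption. □

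## 3° Cutting a natural cluster in two halves

**Theorem 1.** *For every norm, every partition of a natural cluster into two clusters of size $1/2$ satisfies $S<0.699$.*

*Proof.* Call the clusters $A$ and $B$, and put $\Phi(x)=g(d(x,A),d(x,B))$, so that

$$S=\int(2u_A-1)\,\Phi\,d\mu .$$

Let $d(\cdot,A)$ and $d(\cdot,B)$ attain their minima $\alpha_A$ and $\alpha_B$ at $c_A$ and $c_B$. Scale the norm so that $\alpha_A+\alpha_B=2$. Let $D$ be the mean distance between independent members of $A$ and $B$.

**a) Two objects.** We first show that

$$\Phi(x)-\Phi(y)\le2\,\omega(\|x-y\|),\qquad \omega(r)=\min\Big\{\frac r{r+1},\ \frac{2r}{r+D},\ \frac{D+1}{D+2}\Big\}. \tag{2}$$

Put $r=\|x-y\|$, $a=d(x,A)$ and $a'=d(y,B)$. As $g$ is antisymmetric and increasing in its second argument,

$$\Phi(x)-\Phi(y)\le g(a,a'+r)+g(a',a+r).$$

Write $e=|a-a'|/2$ and $F=r+(a+a')/2$. If $2e\le r$, the right-hand side equals

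$$\frac{r+2e}{F+e}+\frac{r-2e}{F-e}=\frac{2rF-4e^2}{F^2-e^2}\le\frac{2r}F .$$

If $2e>r$, it equals

$$\frac{r+2e}{F+e}+\frac{r-2e}{F+e-r}\le\frac{2r}{F+e}\le\frac{2r}F .$$

Now $a+a'\ge2$, and $a+r+a'\ge D$ by the triangle inequality. This gives the first two terms of $\omega$.

The triangle inequality also gives $|d(\cdot,A)-d(\cdot,B)|\le D$. Hence, using convexity in the last step,

$$\Phi(x)-\Phi(y)\le\frac D{D+\alpha_A}+\frac D{D+\alpha_B}\le1+\frac D{D+2},$$

which is the third term. Note that $\omega$ is concave and nondecreasing.

**b) A segment.** Keep $\Phi$, $\omega$, $c_A$ and $c_B$ fixed. Let $\nu$ be log-concave on a segment, let $0\le u\le1$ with $\int u\,d\nu=1/2$, and put

$$\ell=\int\big[u\,\|x-c_A\|+(1-u)\,\|x-c_B\|\big]\,d\nu .$$

We claim that

$$\int(2u-1)\,\Phi\,d\nu\le\Theta(\ell),\qquad\text{where }\ \Theta(\ell)=\int_0^1\omega(8\ell t)\,dt. \tag{3}$$

For a point mass the left-hand side is zero. Otherwise parametrize the segment by length, and put

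$$\Delta(t)=Q\Big(\frac{1+t}2\Big)-Q\Big(\frac{1-t}2\Big).$$

Then $\Delta(0)=0$, and $\Delta$ is convex because $q$ is.

Let $\Phi^*$ be the quantile function of $\Phi$ under $\nu$. For $0<z<1/2$, the sets $\{\Phi\le\Phi^*(z)\}$ and $\{\Phi\ge\Phi^*(1-z)\}$ have mass at least $z$. If $r>Q(1-z)-Q(z)$, then by (ii) the $r$-neighbourhood of the first has mass above $1-z$, so it meets the second. By (2),

$$\int(2u-1)\,\Phi\,d\nu\le\int_0^{1/2}[\Phi^*(1-z)-\Phi^*(z)]\,dz\le\int_0^1\omega(\Delta(t))\,dt. \tag{4}$$

Next, take a linear functional of norm 1 which equals 1 on the unit direction of the segment. It shows that the distances to $c_A$ and $c_B$ are at least $|x-\tau_A|$ and $|x-\tau_B|$, for two points $\tau_A,\tau_B$ of the line. By symmetry let $\tau_A\le\tau_B$. Since $|x-\tau_A|-|x-\tau_B|$ is nondecreasing, the resulting lower bound for $\ell$ is smallest when $u$ indicates the left half of $\nu$. The best $\tau_A,\tau_B$ are then the quartiles. Therefore

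$$\ell\ge\frac12\int_{1/2}^1\Delta-\frac12\int_0^{1/2}\Delta\ \ge\ \frac14\int_0^1\Delta ,$$

where we used $\Delta(t/2)\le\Delta(t)/2$.

Thus $L=2\int_0^1\Delta$ is at most $8\ell$. With $\omega'$ the right derivative, concavity gives

$$\omega(\Delta(t))\le\omega(Lt)+\omega'(Lt)\,(\Delta(t)-Lt).$$

The function $\Delta(t)-Lt$ has integral zero, and is first nonpositive and then nonnegative. As $\omega'$ is nonincreasing, the last term has a nonpositive integral. Together with (4), this proves (3).

**c) The population.** The function $\Theta$ is concave, so $\Theta(\ell)\le\Theta(1)+\kappa(\ell-1)$ for some constant $\kappa$. With this right-hand side, (3) is of the form (1), and by the Lemma it holds for $\mu$ and $u_A$. There $\ell=(\alpha_A+\alpha_B)/2=1$. Hence

$$S\le\Theta(1)=1-\frac{G(D)}8,\qquad G(D)=\int_0^8\max\Big\{\frac1{1+r},\ \frac{D-r}{D+r},\ \frac1{D+2}\Big\}\,dr .$$

**d) The constant.** The second term exceeds the first only for $r<D-2$, and the third does so only for $r>D+1$. So $G$ is nonincreasing for $D\le2$ and nondecreasing for $D\ge7$. In between,

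$$G(D)=2D\ln\Big(2-\frac2D\Big)-D+2+\ln\frac{D+2}{D-1}+\frac{7-D}{D+2},$$

$$G'(D)=2\ln\Big(2-\frac2D\Big)-\frac{D-2}{D-1}-\frac{7-D}{(D+2)^2},$$

$$G''(D)=\frac{D-2}{D(D-1)^2}+\frac{16-D}{(D+2)^3}>0 .$$

At $D=7/2$ we find $G>2.4215$ and $|G'|<0.0024$. The tangent at that point gives $G>2.41$ throughout, so $S<1-2.41/8<0.699$. □

For comparison, cut a uniform segment of length 2 in the middle. An object at distance $y$ from the cut has $a=y^2-y+\frac12$ and $b=y+\frac12$, which yields $S=2-\frac54\ln3=0.6267\ldots$

Some condition on the sizes is necessary. If the standard exponential distribution is cut at $\lambda$, an object $x<\lambda$ has $a\le x+1$ and $b=\lambda+1-x$. Hence $S\to1$ as $\lambda\to\infty$. The next two limits allow arbitrary sizes.

## 4° A feasibility region for single objects

For $0<p<1$ let $\lambda=-\ln(1-p)$, let $\xi$ be the unique root of $2(\lambda-\xi)=\lambda e^{\xi}$, and put

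$$\sigma(p)=\frac{2(1-e^{-\xi})}p .$$

**Theorem 2.** *For every norm and every partition of a natural cluster, $s_A(x)\le\sigma(p_A)$ for each cluster $A$ and each $x$. For every size, this limit is attained by a hard partition of an exponential distribution.*

*Proof.* **a) The exponential distribution.** Take $A=[0,\lambda]$, of size $p$, and its complement. For $x\in A$ we have $b=\lambda+1-x$ and $pa+(1-p)b=x-1+2e^{-x}$. Hence

$$1-\frac ab=\frac{\lambda+2-2x-2e^{-x}}{p\,(\lambda+1-x)} .$$

The derivative has the sign of $2e^{-x}(\lambda-x)-\lambda$. So the maximum is at $\xi$, and its value is $\sigma(p)\in(0,1)$. Put $\Psi=1/(1-\sigma(p))>1$.

**b) Reduction to an interval.** Replacing $b$ by the mean distance to all other clusters together can only increase it. With $R(y)=\|y-x\|$ and $\int u\,d\nu=p$, it is thus enough to prove

$$\Psi a-b=\int\Big[\frac{\Psi u}p-\frac{1-u}{1-p}\Big]R\,d\nu\ge0 . \tag{5}$$

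This is clear for a point mass. By the Lemma we may then assume that $\nu$ has a density on a segment, identified with $[0,l]$.

There $R$ is convex with slopes in $[-1,1]$, so that $R(y)=c+\int|y-\tau|\,d\pi(\tau)$ for a probability $\pi$ on $[0,l]$. The triangle inequality gives $2c=R(0)+R(l)-l\ge0$. By linearity we may take $R(y)=|y-\tau|$.

As in [6], the worst cluster consists of the nearest objects. They form an interval, say $[z_1,z_1+p]$ in quantiles. If it is not at an end, cut $\nu$ at the quantile $z_1/(1-p)$. Both pieces are log-concave, and in each the cluster is an end interval of relative size $p$. By linearity and reflection we may assume that it is $[0,p]$.

Moving $\tau$ to the nearest point of the cluster lowers $a$ by the distance moved, and $b$ by no more. So we may also assume $\tau=Q(v)$ with $0\le v\le p$.

**c) Comparison.** Now $\Psi a-b=\int_0^1Kq\,dz$, where

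$$K(z)=\begin{cases}\Psi z/p,&z<v,\\ \Psi(p-z)/p-1,&v<z<p,\\ -(1-z)/(1-p),&z>p.\end{cases}$$

This function is nonnegative before some $z_0\in(0,p]$ and nonpositive after it. By (i),

$$\int_0^1Kq\,dz\ge(1-z_0)\,q(z_0)\int_0^1\frac{K(z)}{1-z}\,dz .$$

The last integral is $\Psi a-b$ for the exponential distribution, which is nonnegative by a). □

Some values are:

| $p$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\sigma(p)$ | 0.975 | 0.938 | 0.881 | 0.836 | 0.829 |

In the plot, the objects of one half of a natural cluster must thus all lie below the line $b=8.4\,a$.

## 5° A feasibility region for centres of gravity

In this section the norm is assumed to have the form

$$\|x\|=\int|\theta(x)|\,d\eta(\theta) \tag{6}$$

for a measure $\eta$ on linear functionals. This covers Euclidean, Mahalanobis and Manhattan distances.

Let $T$ be the mean distance between two independent objects of the population. Let $w_C=p_C^{-1}\int d(x,C)\,u_C\,d\mu$ be the mean tightness of $C$, which is the abscissa of its centre of gravity in the plot.

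**Theorem 3.** *For a norm of the form (6), every partition of a natural cluster satisfies*

$$\sqrt T\le\sum_C\sqrt{p_C\,w_C}. \tag{7}$$

*Equality holds when a uniform segment is cut into subsegments, whatever their number and sizes.*

*Proof.* For a uniform segment of length 1 we have $T=1/3$ and $w_C=p_C/3$, which gives the equality. For the inequality we spread the amount $\sqrt T$ over the objects, so that no cluster receives more than $\sqrt{p_Cw_C}$. The shares are marginal contributions, an idea familiar from cooperative games.

**a) Reduction to the line.** Each $\theta$ maps $\mu$ to a log-concave distribution on the line. It maps the partition to a fuzzy one with the same sizes, whose clusters need not be intervals. By (6), $T$ and $w_C$ are integrals of their projected values. Minkowski's inequality in $L^2(\eta)$ therefore reduces (7) to the line, where point masses are trivial.

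Write a membership as a function $h$ of the quantile $z$. With $H(z)=\int_0^zh$ and $m=H(1)$, the product of size and mean tightness is

$$\gamma(h)=\frac2m\int_0^1H(m-H)\,q\,dz,$$

and $T=\gamma(1)$.

We may assume that $1/q$ is smooth and positive on $[0,1]$, with negative second derivative. Indeed, such functions approximate $1/q$ pointwise, and dominated convergence applies because

$$\frac{H(m-H)}m\le\min(z,1-z),\qquad \min(z,1-z)\,q(z)\le\tfrac12\,q(\tfrac12).$$

In particular $q''>0$. By $L^1$ approximation we may also take the memberships continuous and positive.

Let $h$ be restricted to $J=[\alpha,\beta]$, with $H$ and $m$ referring to the restriction. When $J$ is extended to the right or to the left, differentiation shows that $\gamma$ grows, per unit of added mass, at the respective rates

$$\psi^+=\frac2{m^2}\int_JH^2q\,dz,\qquad\psi^-=\frac2{m^2}\int_J(m-H)^2q\,dz. \tag{8}$$

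**b) An inequality for intervals.** With $q$ and $q'$ evaluated at $(1-t)\alpha+t\beta$, put

$$P(J)=\int_0^16t(1-t)\,q\,dt,\quad N(J)=\int_0^13t^2q\,dt,\quad M(J)=\int_0^16t(1-t)\,q'\,dt .$$

For $h=1_J$ and $v=\beta-\alpha$ we have

$$\gamma=v^2P/3,\qquad\psi^+=2vN/3,\qquad\psi^+-\psi^-=v^2M/3. \tag{9}$$

Both $1/P$ and $1/N$ are concave in $(\alpha,\beta)$, being harmonic means of positive concave functions.

Suppose $M(J)\ge0$ and $0<y\le1$. Let $J''=[\beta-yv,\beta]$, and let $J'$ be any subinterval of $J$ of length $(1-y)v$. Then

$$y\,\frac{N(J'')}{N(J)}+(1-y)\sqrt{\frac{P(J')}{P(J)}}\ge1. \tag{10}$$

To see this, rescale $J$ to $[0,1]$ and put $\rho=P(J)/N(J)$. Integration by parts gives $\partial_\alpha N=N-P$ and $\partial_\beta P=2(N-P)$ at $J$. Moreover $(\partial_\alpha+\partial_\beta)P=M\ge0$. The tangent planes of $1/N$ and $1/P$ therefore give

$$\frac{N(J)}{N(J'')}\le y+(1-y)\rho,\qquad\frac{P(J)}{P(J')}\le1+2y\Big(\frac1\rho-1\Big)\le\Big(\frac{y+(1-y)\rho}\rho\Big)^2,$$

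and (10) follows.

**c) The tightest intervals.** Let $J_v=[\alpha(v),\beta(v)]$ minimize $P$ among subintervals of $[0,1]$ of length $v$. Then $M(J_v)\ge0$ if $\beta(v)<1$, and $M(J_v)\le0$ if $\alpha(v)>0$.

These intervals are nested. If $v'<v$ and $\alpha(v')<\alpha(v)$, then also $\beta(v')<\beta(v)$. Since $M$ increases strictly with both endpoints, we would get $0\le M(J_{v'})<M(J_v)\le0$. The other end is symmetric. Hence $\beta$ and $-\alpha$ are nondecreasing and Lipschitz, with $\beta'-\alpha'=1$ almost everywhere.

Put $E(v)=\sqrt{\gamma(1_{J_v})}=v\sqrt{P(J_v)/3}$. The function $1/P(J_v)$ is concave, as a partial maximum of a concave function. It is largest at $v=0$, hence nonincreasing. So $\sqrt{P(J_v)}$ is convex and nondecreasing, and the Lipschitz function $E$ is convex and increasing.

For almost every $v$, $\beta'>0$ implies $M\ge0$ and $\alpha'<0$ implies $M\le0$. When both ends move, the two rates in (9) are therefore equal. It follows that

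$$2EE'=\psi^+(1_{J_v})\ \text{ if }\beta'>0,\qquad 2EE'=\psi^-(1_{J_v})\ \text{ if }\alpha'<0. \tag{11}$$

**d) The shares.** For one cluster, let $h_v=h\,1_{J_v}$ have mass $m=m(v)$, and put

$$Z(v)=\int_0^vE'(t)\,m'(t)\,dt .$$

As $0\le m'\le1$ and $E'$ is nondecreasing, $Z(v)\le E(v)-E(v-m)$.

Suppose $\beta'(v)>0$. Pushing the mass of $h_v$ into $J''=[\beta-m,\beta]$ lowers $H$, and hence $\psi^+$ in (8). Apply (10) with $y=m/v$ and $J'=J_{v-m}$, and then (11):

$$\psi^+(h_v)\ge\psi^+(1_{J''})\ge\psi^+(1_{J_v})\Big(1-\frac{E(v-m)}{E(v)}\Big)\ge2E'(v)\,Z(v).$$

By reflection the same bound holds for $\psi^-(h_v)$ when $\alpha'(v)<0$. Thus, almost everywhere,

$$\frac d{dv}\gamma(h_v)\ge2ZE'm'=\frac d{dv}Z^2 .$$

Both functions start at zero, so $\sqrt{\gamma(h)}\ge Z(1)$. The masses $m(v)$ of all clusters add up to $v$. Their shares $Z(1)$ therefore add up to $E(1)=\sqrt T$. □

For two clusters the centres of gravity are $(w_A,D)$ and $(w_B,D)$, with $D$ as in Section 3. Since $T=p_A^2w_A+p_B^2w_B+2p_Ap_BD$, relation (7) becomes

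$$D\le\frac{w_A+w_B}2+\sqrt{\frac{w_Aw_B}{p_Ap_B}}\,. \tag{12}$$

An example is provided by two equally populated uniform segments of length 1 on a line, with a gap $\varepsilon$ between them. Here $w_A=w_B=1/3$ and $D=1+\varepsilon$, so (12) fails for every $\varepsilon>0$. For a small gap the overall width is still near 0.627. The two-dimensional plot then reveals a structure which the threshold 0.70 misses.

## 6° Passing from populations to samples

Draw independent objects from a fixed natural cluster. Partition the first $n$ of them by any method into a fixed number of clusters, whose relative sizes tend to positive limits.

With probability one, the empirical distributions converge weakly to $\mu$ with uniformly integrable norms. Every subsequence then has a further one along which the parts belonging to the clusters converge. Their limits add up to $\mu$, so they define a fuzzy partition.

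Along this subsequence each cluster converges in the Kantorovich distance, so the functions $d(\cdot,C)$ converge uniformly. Their limits are bounded away from zero, and the factors $n_C/(n_C-1)$ in the sample tightness tend to 1. Hence the silhouettes converge uniformly, and $S$, $T$ and the $w_C$ converge as well.

Under their respective assumptions, the three theorems therefore hold for samples up to an error tending to zero. In particular, if two relative sizes tend to $1/2$, then almost surely $S<0.70$ for all large $n$.

## 7° Conclusions

The hard plot does have feasibility regions once the population is a single log-concave cluster. For two clusters of equal size, an overall width above 0.70 excludes such a population, in every dimension and for every norm. For very unequal sizes the width can approach 1, but the limits of Sections 4 and 5 still apply, and they are attained for all sizes.

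Two questions remain. The largest overall width of two halves has not been determined: it lies between 0.626 and 0.699. It is also not known to us whether (7) holds for norms outside the class (6).

## 8° References

[1] Rousseeuw P.J.: Silhouettes: a graphical aid to the interpretation and validation of cluster analysis; J. Comput. Appl. Math., 20 (1987) pp53-65.

[2] Kaufman L. and Rousseeuw P.J.: Finding groups in data; Wiley (1990).

[3] Trauwaert E., Rousseeuw P. and Kaufman L.: Some silhouette-based graphics for clustering interpretation; Belgian J. Oper. Res. Statist. Comput. Sci., 29, n° 3 (1989).

[4] Tibshirani R., Walther G. and Hastie T.: Estimating the number of clusters in a data set via the gap statistic; J. Roy. Statist. Soc. B, 63 (2001) pp411-423.

[5] Hennig C. and Lin C.-J.: Flexible parametric bootstrap for testing homogeneity against clustering and assessing the number of clusters; Statist. Comput., 25 (2015) pp821-833.

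[6] Sträng H. and Dinh T.: An upper bound on the silhouette evaluation metric for clustering; arXiv:2509.08625 (2025).

[7] Dang X., Nguyen D., Chen Y. and Zhang J.: A new Gini correlation between quantitative and qualitative variables; arXiv:1809.09793 (2018).

[8] Boedihardjo M.T. and Xie Y.: Mixture and separation of log-concave measures; arXiv:2607.17368 (2026).

[9] Guédon O.: Kahane-Khinchine type inequalities for negative exponent; Mathematika, 46 (1999) pp165-173.

[10] Borell C.: Convex measures on locally convex spaces; Ark. Mat., 12 (1974) pp239-252.

[11] Bobkov S.: Extremal properties of half-spaces for log-concave distributions; Ann. Probab., 24 (1996) pp35-48.

[12] Lovász L. and Simonovits M.: Random walks in a convex body and an improved volume algorithm; Random Structures Algorithms, 4 (1993) pp359-412.

[13] Fradelizi M. and Guédon O.: The extreme points of subsets of s-concave probabilities and a geometric localization theorem; Discrete Comput. Geom., 31 (2004) pp327-335.
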